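# Sharp Sample-Size Exponents for Evaluating Factored Policies from Conjoint Data, with Heterogeneous Additive Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many respondents a forced-choice conjoint experiment needs to estimate the vote share of one factored stochastic policy against another. Voters have additive utilities over $D$ factors and are otherwise arbitrarily heterogeneous. We assume one task per respondent and a fixed number of levels. The design randomizes factors independently, and its per-factor probabilities, like the opponent's, are bounded away from zero.

For small fixed error, the minimax sample size is $\exp\{I+O(\sqrt I+\log^2D)\}$, where $I$ is a Cramér rate of the *difference between the two policies*. This can be exponentially smaller than the cost of importance sampling, which depends on their distance from the design. With two-candidate primaries and separately surveyed electorates, the exponent is the largest rate between any two contenders.

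For binary factors and a uniform opponent, finding a near-best profile or estimating exploitability takes $(27/16)^{D/2+o(D)}\approx1.30^D$ respondents under the standard design. Designs with almost no level overlap reduce this to $(27/16)^{D/4+o(D)}\approx1.14^D$, and no adaptive design has a smaller exponent. If individual utilities may have two-way interactions, every design needs $2^{D-o(D)}$.

## 1. Introduction

A forced-choice conjoint experiment shows a respondent two randomly assembled profiles and records which one is chosen (Hainmueller et al., 2014). Jerzak, Chandra and Hazra (2025), henceforth JCH, use such data to learn *factored policies*, which draw each attribute of a candidate independently. They shrink these policies toward the design and report vote shares with Delta-method standard errors. They check a learned pair by asking how much an unrestricted deviation could gain against it.

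These outputs are extrapolations, since a policy may favor profiles that the experiment almost never displays. JCH's inferential guarantees are asymptotic and concern a fixed, correctly specified outcome model. They leave open how far any method can extrapolate from $n$ respondents when there are many factors.

We answer this question for voters with additive utilities, placing no restriction on how their part-worths are distributed. The class contains mixed logit, mixed probit and latent-class models with main effects. Individual voters have no interactions, but the population's choice probabilities can have interactions of arbitrarily high order.

In this class, distance from the design does not determine the exponent of the sample size. It suffices to reweight the data until the *average difference* between the displayed profiles matches the average difference between the policies. The reweighted design may still be nearly singular with respect to the target. We show that signed weights remove the remaining discrepancy at quasi-polynomial cost, and that the cost of the first reweighting is unavoidable.

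**Contributions.** All results assume a fixed number of levels and one task per respondent. Items (1)–(3) concern small fixed error.

(1) We prove a lower bound for evaluating a pair of factored policies and give an estimator with the same leading exponent. The design treats factors independently, and the design and one policy have per-factor probabilities bounded below (Theorem 3.2).

(2) We extend both bounds to JCH's game with primaries. The three electorates are surveyed separately, and three of the four contenders have probabilities bounded below (Theorem 3.3).

(3) Against a uniform opponent, we find the exact exponents for exploitability and for the best profile. We treat both the standard design and the best adaptive design, with and without two-way interactions (Theorem 3.5).

(4) We give two examples. The first shows that the opponent's randomization is necessary for (1). The second shows that a superpolynomial lower bound survives when all part-worths tend to zero (Section 4).

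## 2. Background: Conjoint Policy Evaluation as Extrapolation

**Policies and Certificates.** Let $V(t,u)$ be the share of voters who choose profile $t$ over profile $u$. The value $Q(\pi^A,\pi^B)$ is the mean of $V$ under independent draws from the two policies. JCH's *external exploitability* is the largest gain either player can obtain by an unrestricted deviation. Its main ingredient is the best-response value
$$\mathrm{BR}(\pi)=\max_t Q(\delta_t,\pi),$$
where $\delta_t$ is the point mass at $t$. Without primaries, the external exploitability of $(\pi,\pi)$ is $\mathrm{BR}(\pi)-1/2$.

**The Importance-Sampling Benchmark.** Suppose pairs are drawn from a design $q$. When the log-likelihood ratio concentrates, importance sampling needs about $e^K$ observations, where $K=\mathrm{KL}(\pi^A\otimes\pi^B\,\|\,q)$ (Chatterjee and Diaconis, 2018). Our exponent $I$ is at most $K$, by the variational formula for KL. Appendix B discusses other related work.

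> **Example 1.** Take binary factors and the standard design, which draws both profiles independently and uniformly. With $\Delta_d=\pi^A_d(1)-\pi^B_d(1)$, the exponent defined below is
> $$I=\sum_d\big[(1+\Delta_d)\log(1+\Delta_d)+(1-\Delta_d)\log(1-\Delta_d)\big].$$
> Suppose that on every factor one party takes the first level with probability $0.9$ and the other with probability $0.8$. Both are far from the design, and $K\approx0.561D$. They are close to each other, and $I\approx0.010D$.

## 3. Methods: Matching Bounds on the Number of Respondents

We define the model and the exponent, and then treat a single contest, primaries and best responses. Proofs are in Appendix A.

**Setup.** Profiles lie in $[L]^D$, with $L,D\ge2$. A voter has a utility $m$ and a shock difference with a continuous symmetric distribution function $G$, which does not depend on the profiles. An *electorate* is any distribution over such voters, and
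$$V(t,u)=\mathbb E\,G\{m(t)-m(u)\}.$$
The electorate is *additive* if every voter has $m(t)=\sum_dw_d(t_d)$. It is *two-way* if terms $w_{dd'}(t_d,t_{d'})$ are also allowed. Coefficients are unrestricted.

Each of $n$ independently sampled respondents sees one pair drawn from $q$ and reports a choice $Y_i\in\{0,1\}$.

**Assumption 3.1 (Design).** The pairs $(t_d,u_d)$ are independent across factors, with known laws satisfying $q_d(a,b)=q_d(b,a)\ge\eta>0$ for all levels $a,b$.

A factored policy $\pi=\bigotimes_d\pi_d$ is *$\eta$-interior* if $\pi_d(l)\ge\eta$ for all $d,l$. Policies are fixed, or learned on a separate sample. Unless stated otherwise, $c,C>0$ depend only on $(L,\eta)$ and may change between occurrences.

The *sample size* $N_\epsilon$ of a task is the least $n\ge1$ at which some procedure has error at most $\epsilon$ with probability at least $3/4$, for every electorate in the class.

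**The Contrast Rate.** An additive voter sees a pair only through its *contrasts* $x_d=e_{t_d}-e_{u_d}$, where $e_l$ is the $l$th unit vector of $\mathbb R^L$. Define
$$\Lambda_d(\theta)=\log\mathbb E_{q_d}e^{\theta\cdot x_d},\qquad I(\pi^A,\pi^B)=\sum_{d=1}^D\sup_{\theta\in\mathbb R^L}\big\{\theta\cdot(\pi^A_d-\pi^B_d)-\Lambda_d(\theta)\big\}.\tag{1}$$
This rate is symmetric in the two policies, because the design is symmetric.

### 3.1 Evaluating a Pair of Policies

**Theorem 3.2 (Sample-size exponent).** *Under Assumption 3.1, let $\pi^A$ be any factored policy, possibly deterministic, and let $\pi^B$ be $\eta$-interior. Put $I=I(\pi^A,\pi^B)$. For $0<\epsilon\le\eta^2/12$, the sample size for estimating $Q(\pi^A,\pi^B)$ over additive electorates satisfies*
$$I-C\sqrt I\;\le\;\log N_\epsilon\;\le\;I+C\sqrt{I\log(1/\epsilon)}+C\log D\,\log(D/\epsilon).\tag{2}$$
*The upper bound holds for all $\epsilon\le1/2$. The lower bound already holds for mixtures of two logit voters. Moreover, $I$ is within constant factors of $\sum_d\|\pi^A_d-\pi^B_d\|_2^2$.*

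In JCH's average case, the opponent is the design distribution $p$. For fixed small $\epsilon$ and $\log n\ge C_\epsilon\log^2D$, a policy can then be evaluated out to $L_2$ distance of order $\sqrt{\log n}$ from $p$, and no farther. In the adversarial case, two interior policies can move far from $p$ together without changing the exponent.

The following estimator attains the upper bound.

> **Algorithm 1: Mean matching with a signed correction**
>
> **Step 1: Tilt.** Let $\theta_d$ attain the supremum in (1). Put $\ell_d=\theta_d\cdot x_d-\Lambda_d(\theta_d)$, $r_d=q_de^{\ell_d}$ and $\ell=\sum_d\ell_d$.
>
> **Step 2: Expand.** Regard $r_d$ as a law of the contrast. Let $\nu_d$ be the contrast's law under $\pi^A_d\otimes\pi^B_d$. Let $S_j$ be the $j$th elementary symmetric polynomial in the $D$ quantities $\nu_d(x_d)/r_d(x_d)-1$.
>
> **Step 3: Damp.** Take $k=\lceil C\log(D/\epsilon)\rceil$ and $P_k=\sum_{j=0}^k\gamma_jS_j$, with the coefficients $\gamma_j\in[0,1]$ from Proposition A.4.
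>
> **Step 4: Average.** With $s=I+C\sqrt{I\log(1/\epsilon)}$, return
> $$\widehat Q=\frac1n\sum_{i=1}^nY_i\,e^{\ell(x^{(i)})}\,\mathbf 1\{\ell(x^{(i)})\le s\}\,P_k(x^{(i)}).$$

No outcome model is fitted. Keeping every $S_j$ with coefficient one would give ordinary importance weights for the contrasts, apart from the truncation.

### 3.2 Adversarial Policies with Primaries

Following JCH, draw four independent contenders $t,t',u,u'$ from factored policies $\pi^A,\pi^{A'},\pi^B,\pi^{B'}$. Party $A$ nominates $t$ with probability $\kappa_A(t,t')$ and otherwise nominates $t'$. Party $B$ chooses between $u$ and $u'$ using $\kappa_B$. The value $Q_{\rm inst}$ is the expectation of $V$ at the two nominees.

Let $\kappa_A,\kappa_B,V$ be the choice probabilities of three additive electorates, with no assumed relation among them. Each is surveyed independently with $n$ respondents.

**Theorem 3.3 (Primaries).** *Under Assumption 3.1, suppose $\pi^{A'},\pi^B,\pi^{B'}$ are $\eta$-interior and $0<\epsilon\le\eta^2/12$. The sample size for estimating $Q_{\rm inst}$ satisfies (2) with $I$ replaced by $I_{\max}$, the largest rate among the six pairs of policies.*

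The costs of the three contests therefore do not multiply, although the contests share candidates.

### 3.3 Exploitability and the Choice of Design

**Corollary 3.4 (Certificates).** *Under Assumption 3.1, let $\pi$ be $\eta$-interior and $0<\epsilon\le\eta^2/12$. The sample size for estimating $\mathrm{BR}(\pi)$ over additive electorates satisfies (2) with $I=\max_tI(\delta_t,\pi)$.*

We now let the experimenter choose the design. An *adaptive design* may select each respondent's pair using all earlier answers, and need not satisfy Assumption 3.1. Define
$$\psi(\alpha)=\sup_{\theta\ge0}\Big\{\big(1-\tfrac1L\big)\theta-\log\big[1+2\alpha(\cosh\theta-1)\big]\Big\}.$$

**Theorem 3.5 (Best profiles and best designs).** *Fix $L$ and $0<\epsilon<1/(4L)$, and let $p$ be uniform. Consider either estimating $\mathrm{BR}(p)$ within $\epsilon$, or returning a profile $t$ with $Q(\delta_t,p)\ge\mathrm{BR}(p)-\epsilon$. For both tasks, $D^{-1}\log N_\epsilon$ converges as $D\to\infty$. The limit is*

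1. *$\psi\big((L-1)/L^2\big)$ for additive electorates under the standard design;*
2. *$\psi(1/L)$ for additive electorates when any adaptive design is allowed;*
3. *$\log L$ for two-way electorates, in either setting.*

*The second value is approached by nonadaptive designs in which the probability of a shared level on each factor tends to zero.*

| Limit of $N_\epsilon^{1/D}$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|
| Additive, standard design | $(27/16)^{1/2}\approx1.30$ | $1.71$ | $2.23$ |
| Additive, best design | $(27/16)^{1/4}\approx1.14$ | $1.45$ | $1.88$ |
| Two-way, standard or best design | $2$ | $3$ | $4$ |

JCH argue that the best profile cannot be estimated nonparametrically because there are too many profiles. Part 3 shows that restricting individual utilities to two-way interactions does not lower that exponent. Additivity does lower it, but the cost remains exponential.

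## 4. Examples at the Boundary of the Assumptions

Both examples use binary factors, additive electorates and the standard design.

**A Deterministic Opponent.** Theorem 3.2 fails if neither policy randomizes.

**Proposition 4.1.** *Let $t,u$ differ in exactly one factor. Then $I(\delta_t,\delta_u)=\log4$, but estimating $V(t,u)$ within any $\epsilon<1/2$ requires at least $2^{D-1}$ respondents.*

**Weak Preferences.** Our sharp lower bounds use partisans, who attach a large weight to one factor and defect only when the others point strongly the opposite way. Large weights are not the only obstacle.

**Proposition 4.2.** *Fix $0<\epsilon<1/2$. There are constants $c_\epsilon,C_\epsilon>0$ and, for all large $D$, a mixed logit electorate with part-worths at most $C_\epsilon D^{-2/3}$ in absolute value, such that:*

- *some profile wins a share of at least $1-\epsilon$ against the uniform opponent;*
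- *data from $n\le\exp(c_\epsilon D^{1/3})$ respondents are within $o(1)$ in total variation of data from completely indifferent voters.*

**Limitations.** These are worst-case results, and they do not contradict JCH's fixed-model asymptotics. The constants in the upper bound may be large, and we have not tested Algorithm 1 on data. We do not determine the exponent for bounded part-worths, for several tasks per respondent, or for learning an equilibrium. The best-profile upper bounds enumerate profiles and concern sample size only.

## Impact Statement

This work identifies when vote-share forecasts and exploitability certificates can be supported by conjoint data without assumptions on the distribution of tastes. Beyond that range, a narrow interval rests on further assumptions, which should be reported. More efficient designs could also be used for strategic persuasion.

## Appendix A. Theoretical Analysis

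Write $\mathcal X=\{e_a-e_b:a,b\in[L]\}$. Its differences generate the lattice $\Gamma_0$ of integer vectors whose coordinates sum to zero. We use the same symbol for a law of pairs and for the induced law of contrasts.

### A.1 Matching the Mean Contrast

Let $I_d$ be the $d$th summand in (1), $\mu_d=\pi^A_d-\pi^B_d$ and $\nu=\pi^A\otimes\pi^B$.

**Lemma A.1 (The tilt).** *Under Assumption 3.1, suppose one of the two policies is $\eta$-interior. The supremum defining $I_d$ is attained at a unique $\theta_d$ with coordinate sum zero. With $r_d,\ell_d$ as in Algorithm 1:*

1. *$\mathbb E_{r_d}x_d=\mu_d$, $\|\theta_d\|\le C$, and $r_d\ge c$ on $\mathcal X$;*
2. *$I_d$, $\|\theta_d\|^2$ and $\|\mu_d\|^2$ agree up to constant factors, and $\Lambda_d(\theta_d)\ge0$;*
3. *for every set $J$ of factors and every $v>0$,*
$$\nu\Big(\Big|\sum_{d\in J}(\ell_d-I_d)\Big|>v\sqrt I\Big)\le2e^{-cv^2}.$$

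*Proof.* By symmetry, let $\pi^B$ be interior. Choose $a$ with $\pi^A_d(a)\ge1/L$. The $L$ affinely independent points $e_a-e_b$ all have positive mass under $\nu_d$. Hence $\mu_d$ lies in the interior of $\operatorname{conv}\mathcal X$, relative to the sum-zero subspace.

On that subspace, $\nabla\Lambda_d$ is the mean map of a minimal finite exponential family, so it is a bijection onto this interior. This gives $\theta_d$ and the mean identity. By the implicit function theorem, $\theta_d$ is continuous in $(q_d,\pi^A_d,\pi^B_d)$. These range over a compact set, which proves (1).

On the ball $\|\theta\|\le C$ in that subspace, the Hessian of $\Lambda_d$ has eigenvalues between two positive constants. Symmetry gives $\Lambda_d(0)=0$ and $\nabla\Lambda_d(0)=0$. We also have $\mu_d=\nabla\Lambda_d(\theta_d)$ and
$$I_d=\Lambda_d(0)-\Lambda_d(\theta_d)+\theta_d\cdot\nabla\Lambda_d(\theta_d).$$
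Taylor's theorem now gives (2).

Under $\nu$, the $\ell_d$ are independent, with means $I_d$ and ranges at most $C\sqrt{I_d}$. Hoeffding's inequality gives (3). ∎

### A.2 Transfer Between Product Laws with Equal Means

For a function $f$ on a finite subset of an integer lattice, define
$$\|f\|_{\rm F}=\inf\Big\{\sum_j|c_j|:\ f(x)=\sum_jc_je^{\mathrm i\omega_j\cdot x},\ \omega_j\text{ real}\Big\}.$$
This norm is submultiplicative.

**Lemma A.2 (Additive electorates have small norm).** *Let $M=3+\log((DL+2)!)$. On $\mathcal X^D$, every halfspace indicator has norm at most $M$. So does the function $V$ of every additive electorate.*

*Proof.* Put $m=DL$ and consider $\mathbf 1\{w\cdot x>\xi\}$. Require $w'\cdot x-\xi'\ge1$ at points of $\mathcal X^D$ inside the halfspace, and $w'\cdot x-\xi'\le0$ at the others. This system is feasible by scaling. It has $m+1$ unknowns and data in $\{0,\pm1\}$.

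Apply Cramer's rule to the equations of a minimal face, setting free variables to zero, and multiply by the absolute value of the common denominator. This gives an integer solution with entries at most $(m+1)!$ in absolute value. Hence $w'\cdot x-\xi'$ is an integer in $[-Z,Z]$, where $Z=(m+2)!$.

Expand the indicator of $\{1,\dots,Z\}$ in characters of $\mathbb Z/(2Z+1)$. Summing a geometric series shows that the coefficient at frequency $j$, for $1\le|j|\le Z$, has modulus at most
$$\frac1{(2Z+1)\,|\sin(\pi j/(2Z+1))|}\le\frac1{2|j|}.$$
The open halfspace therefore has norm at most $2+\log Z$, and its complement has norm at most $M$.

Finally, $V(x)=\Pr(w\cdot x>\xi)$, where $w$ and $\xi$ are a random voter's part-worths and shock difference. So $V$ is a convex combination of halfspace indicators. ∎

Fix a finite set $\mathcal Y$ of integer vectors, and let $\Gamma$ be the lattice generated by $\mathcal Y-\mathcal Y$. Call a law on $\mathcal Y$ *$\beta$-spread* if the differences between its atoms of mass at least $\beta$ generate $\Gamma$. For the rest of this subsection, constants depend only on $(\mathcal Y,\beta)$. Hats denote characteristic functions.

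**Lemma A.3 (Complex mixtures).** *There is $\rho>0$ such that any two $\beta$-spread laws $r,\nu$ with the same mean satisfy*
$$|(1-z)\hat r(\omega)+z\hat\nu(\omega)|\le1$$
*for all real $\omega$ and all complex $z$ within distance $\rho$ of $[0,1]$.*

*Proof.* Put $|v|_\omega=\operatorname{dist}(\omega\cdot v,2\pi\mathbb Z)$, which is subadditive in $v$. Let $\delta=\max_{y,y'\in\mathcal Y}|y-y'|_\omega$.

Since $\mathcal Y$ has finitely many subsets, every element of $\mathcal Y-\mathcal Y$ is a sum of at most $C$ differences between atoms of $r$-mass at least $\beta$. One such difference therefore has $|\cdot|_\omega\ge\delta/C$. It follows that
$$1-|\hat r(\omega)|^2=\sum_{y,y'}r(y)r(y')\{1-\cos(\omega\cdot(y-y'))\}\ge c\delta^2.$$
The same holds for $\nu$, so $|\hat r(\omega)|$ and $|\hat\nu(\omega)|$ are at most $1-c_1\delta^2$.

Fix a lattice basis $(b_j)$ of $\Gamma$. Then $|b_j|_\omega\le C\delta$. Define a real linear functional $\lambda$ on the span of $\Gamma$ by taking $\lambda(b_j)\in(-\pi,\pi]$ congruent to $\omega\cdot b_j$ modulo $2\pi$. For fixed $y_0\in\mathcal Y$ and every $y\in\mathcal Y$,
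$$e^{\mathrm i\omega\cdot(y-y_0)}=e^{\mathrm i\lambda(y-y_0)}=1+\mathrm i\lambda(y-y_0)+O(\delta^2).$$
The constant and linear terms have the same expectation under both laws. Hence $|\hat\nu(\omega)-\hat r(\omega)|\le C_1\delta^2$.

Let $z_0$ be the point of $[0,1]$ nearest to $z$. The modulus in the statement is at most $1-c_1\delta^2+C_1|z-z_0|\delta^2$. Take $\rho=c_1/C_1$. ∎

**Proposition A.4 (Transfer).** *Let $r=\bigotimes_dr_d$ and $\nu=\bigotimes_d\nu_d$ be laws on $\mathcal Y^D$. Suppose that, for each $d$, $r_d\ge\beta$ on $\mathcal Y$, $\nu_d$ is $\beta$-spread, and the two have the same mean. For every integer $k\ge1$ there is a real function $P_k$ such that*
$$\mathbb E_rP_k^2\le(CD)^k,\qquad|\mathbb E_r[fP_k]-\mathbb E_\nu f|\le Ce^{-ck}\|f\|_{\rm F}\quad\text{for all }f.$$

*Proof.* Let $g_d=\nu_d/r_d-1$, and let $S_j$ be the elementary symmetric polynomials in $g_1,\dots,g_D$. Define
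$$F(z)=\mathbb E_r\Big[f\prod_d(1+zg_d)\Big]=\sum_jz^j\,\mathbb E_r[fS_j].$$
Then $F(1)=\mathbb E_\nu f$. If $f$ is a character, $F(z)$ is a product of $D$ of the quantities bounded in Lemma A.3. By linearity, $|F(z)|\le\|f\|_{\rm F}$ within distance $\rho$ of $[0,1]$, for every $f$.

Put
$$\varphi(\zeta)=-\tfrac\rho2\log(1-\zeta),\qquad\zeta_0=1-e^{-2/\rho},\qquad\zeta_1=1-e^{-1-2/\rho}.$$
Then $\varphi(0)=0$ and $\varphi(\zeta_0)=1$. For $|\zeta|\le\zeta_1$,
$$-\rho/2\le\operatorname{Re}\varphi(\zeta)\le1+\rho/2,\qquad|\operatorname{Im}\varphi(\zeta)|\le\pi\rho/4.$$
Since $1/4+\pi^2/16<1$, the point $\varphi(\zeta)$ lies within $\rho$ of $[0,1]$.

Let $\gamma_j$ be the degree-$k$ Taylor polynomial of $\varphi^j$ about $0$, evaluated at $\zeta_0$. The coefficients of $\varphi$ are nonnegative, so $0\le\gamma_j\le1$. Also $\gamma_j=0$ for $j>k$. Set $P_k=\sum_{j\le k}\gamma_jS_j$.

Then $\mathbb E_r[fP_k]$ is the degree-$k$ Taylor polynomial of $F\circ\varphi$, evaluated at $\zeta_0$. By Cauchy's estimates, it differs from $F(1)$ by at most
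$$\|f\|_{\rm F}\sum_{j>k}(\zeta_0/\zeta_1)^j\le Ce^{-ck}\|f\|_{\rm F}.$$

Under $r$, the $g_d$ are independent and centered, with $\mathbb E_rg_d^2\le1/\beta$. The $S_j$ are therefore orthogonal, and
$$\mathbb E_rP_k^2\le\sum_{j\le k}\frac{(D/\beta)^j}{j!}\le e\,(D/\beta)^k.\qquad∎$$

### A.3 Upper Bounds in Theorems 3.2 and 3.3

**A Single Contest.** Take $\mathcal Y=\mathcal X$. If $\pi^A_d(a)\ge1/L$, every atom $e_a-e_b$ has $\nu_d$-mass at least $\eta/L$, and the differences of these atoms generate $\Gamma_0$. Together with Lemma A.1, this verifies the hypotheses of Proposition A.4.

Let $f=V\mathbf 1\{\ell\le s\}$. Since $\ell$ is affine in the contrasts, Lemma A.2 gives $\|f\|_{\rm F}\le M^2$. Also $\mathbb E\widehat Q=\mathbb E_r[fP_k]$. With large enough constants in the choices of $k$ and $s$,
$$|\mathbb E\widehat Q-Q|\le CM^2e^{-ck}+\nu(\ell>s)\le\epsilon/2.$$
For the variance,
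$$n\operatorname{Var}\widehat Q\le\mathbb E_r\big[e^\ell\mathbf 1\{\ell\le s\}P_k^2\big]\le e^s(CD)^k.$$
By Chebyshev's inequality, $n\ge16\epsilon^{-2}e^s(CD)^k$ suffices. This is the upper bound in (2). ∎

**Primaries.** We have $1-\kappa_A(t,t')=\kappa_A(t',t)$, and likewise for $B$. So $Q_{\rm inst}$ is a sum of four terms of the form
$$\mathbb E[\kappa_A(t,t')\,\kappa_B(u,u')\,V(t,u)],$$
obtained by exchanging roles within each party. It suffices to estimate each term with small bias and variance.

Take $\mathcal Y=\mathcal X^3$. Let $\nu_d$ be the joint law of the three contrasts in this term. Let $r_d$ be the product of their three tilted laws, and write $\ell^{(1)},\ell^{(2)},\ell^{(3)}$ for the corresponding log weights. The means of $r_d$ and $\nu_d$ agree.

To see that $\nu_d$ is spread, fix the contender drawn from $\pi^A$ at a level of probability at least $1/L$. Each choice of levels for the other three then gives an atom of mass at least $\eta^3/L$. The three comparisons form a tree on the four contenders. With one vertex fixed, the map from vertex displacements to edge displacements of a tree is a bijection of $\Gamma_0^3$. The differences of these atoms therefore generate $\Gamma_0^3$, and Proposition A.4 applies.

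Put $s=I_{\max}+C\sqrt{I_{\max}\log(1/\epsilon)}$. Average the kernel
$$W=P_k\prod_{j=1}^3Y^{(j)}e^{\ell^{(j)}}\mathbf 1\{\ell^{(j)}\le s\}$$
over all $n^3$ triples containing one respondent from each survey. Its mean is $\mathbb E_r[fP_k]$, where $f=\kappa_A\kappa_BV\prod_j\mathbf 1\{\ell^{(j)}\le s\}$ has norm at most $M^6$. As before, the bias is at most $\epsilon/8$ for $k=\lceil C\log(D/\epsilon)\rceil$.

Consider two triples that share respondents in exactly the surveys in a nonempty set $J$. Such pairs form a fraction at most $n^{-|J|}$ of all pairs. Integrating out the unshared respondents gives
$$\big|\mathbb E[W\mid\text{respondents in }J]\big|\le\mathbb E_r\big[|P_k|\,\big|\,x^{(J)}\big]\prod_{j\in J}e^{\ell^{(j)}}\mathbf 1\{\ell^{(j)}\le s\}.$$
By a change of measure and Jensen's inequality, the covariance of the two kernels is at most $e^{s|J|}\mathbb E_rP_k^2$. For $n\ge e^s$, the variance of the average is thus at most $7(e^s/n)(CD)^k$. Chebyshev's inequality, applied to the sum of the four estimates, completes the proof. ∎

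### A.4 Lower Bounds in Theorems 3.2 and 3.3

We use noiseless voters, who choose the profile of higher utility and toss a fair coin at ties. Multiplying their utilities by a large constant and adding logit shocks changes all choice probabilities by an arbitrarily small amount. For each $D$ and $n$, the bounds below therefore carry over to logit voters with arbitrarily small loss.

We also use the two-point argument. If two values differ by more than $2\epsilon$ and their data laws have total variation distance below $1/2$, no estimator is $\epsilon$-accurate with probability $3/4$ under both.

**Lemma A.5 (Hidden defections).** *Let $h$ be an additive score on factors $2,\dots,D$, and let $a\ne b$ be levels of factor 1. Let $s>0$ differ from every value of $h(t)-h(u)$, and put*
$$E=\{(t,u):t_1=a,\ u_1=b,\ h(t)-h(u)>s\}.$$
*There are electorates, each consisting of two noiseless additive voters, with*
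$$V_0\equiv\tfrac12,\qquad V_1(t,u)=\tfrac12+\tfrac12\{\mathbf 1_E(t,u)-\mathbf 1_E(u,t)\}.\tag{3}$$
*Under a symmetric design, their data laws have total variation distance at most $nq(E)$.*

*Proof.* Take $R>\max|h(t)-h(u)|$. For $v>0$, define $m_v(t)=h(t)+w_v(t_1)$, where $w_v(a)=-v$, $w_v(b)=0$, and $w_v(l)=lR$ for every other level $l$.

The voters $m_s$ and $m_R$ behave identically unless $\{t_1,u_1\}=\{a,b\}$. When $(t_1,u_1)=(a,b)$, voter $m_R$ always chooses $u$, while $m_s$ chooses $t$ exactly on $E$.

An equal mixture of $m_R$ and $-m_R$ gives $V_0$. An equal mixture of $m_s$ and $-m_R$ gives $V_1$. The distance for one respondent is $\mathbb E_q|V_1-V_0|=q(E)$. ∎

**A Single Contest.** We may assume that $I$ exceeds a large constant, since otherwise the lower bound is trivial. Put
$$h(t)=\sum_{d\ge2}\theta_d(t_d),\qquad\Lambda'=\sum_{d\ge2}\Lambda_d(\theta_d)\ge0,\qquad\ell'=h(t)-h(u)-\Lambda'.$$
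By Lemma A.1 and $I_1\le C$, there is $y\ge I-C\sqrt I>0$, not a value of $\ell'$, with $\nu(\ell'>y)\ge1-\eta^2/4$.

Apply Lemma A.5 with $s=y+\Lambda'$, a level $a$ satisfying $\pi^A_1(a)\ge1/L\ge\eta$, and any $b\ne a$. Under the target,
$$\Pr(t_1=a,\ u_1=b)\ge\eta^2,\qquad\Pr(h(t)-h(u)>s)\ge1-\eta^2/4.\tag{4}$$
So $E$ has probability at least $3\eta^2/4$. Since $s>0$, its mirror image has probability at most $\eta^2/4$. By (3), the two vote shares differ by at least $\eta^2/4$.

Under the design, $\mathbb E_qe^{\ell'}=1$, so Markov's inequality gives $q(E)\le e^{-y}$. For $n\le e^y/4$, the data laws are within distance $1/4$. This proves the lower bound in (2). ∎

**Primaries.** Build $h$ and $s$ as above from a pair of policies attaining $I_{\max}$, ordered as in the list $A,A',B,B'$. Keep the same $a$ and $b$. In each case below only one electorate changes, from $V_0$ to $V_1$, so the bound on the data laws is unchanged.

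*The pair belongs to opposite parties.* Let the primary electorates be the single voters $h$ for $A$ and $-h$ for $B$. Let the general electorate be $V_0$ or $V_1$. The nominees' score difference is at least that of the designated pair. The primaries ignore factor 1, so the nominees have first levels $(a,b)$ with probability at least $\eta^2$. Thus (4) holds for the nominees, and the values differ by at least $\eta^2/4$.

*The pair belongs to one party.* Suppose the party is $A$. For $B$, apply the same argument to $1-Q_{\rm inst}$. Let $\kappa_A$ be $V_0$ or $V_1$, and let $\kappa_B=V_0$. The general electorate is one voter with utility $\mathbf 1\{t_1=a\}-\mathbf 1\{t_1=b\}$.

Let $\Psi(t)$ be nominee $t$'s expected general-election share. Then $\Psi(t)-\Psi(t')\ge1/2$ whenever $(t,t')\in E$. The change in value is
$$\tfrac12\,\mathbb E\big[\{\mathbf 1_E(t,t')-\mathbf 1_E(t',t)\}\{\Psi(t)-\Psi(t')\}\big]\ge\tfrac14\Pr(E)\ge\tfrac{3}{16}\eta^2.$$

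In both cases the gap exceeds $2\epsilon$. ∎

### A.5 Proofs for Exploitability and Design

**Proof of Corollary 3.4.** Split the data into $CD$ batches, each large enough for Theorem 3.2 at the largest rate. For every $t$, take the median of the batch estimates of $Q(\delta_t,\pi)$. By Hoeffding's inequality and a union bound, all $L^D$ medians are $\epsilon$-accurate with probability at least $3/4$. Their maximum estimates $\mathrm{BR}(\pi)$, and the factor $CD$ is absorbed in (2).

For the lower bound, apply §A.4 to a profile with the largest rate. Then $\mathrm{BR}(\pi)=1/2$ under $V_0$, while $\mathrm{BR}(\pi)\ge1/2+\eta^2/4$ under $V_1$. ∎

**Proof of Theorem 3.5: Upper Bounds.** For $0<\alpha<1/L$, give each ordered pair of distinct levels probability $\alpha/(L-1)$, and spread the remaining mass equally over the diagonal. This design satisfies Assumption 3.1. The standard design is the case $\alpha=(L-1)/L^2$.

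For the pair $(\delta_t,p)$, symmetry and uniqueness force $\theta_d$ to be constant on the levels other than $t_d$. The corresponding coordinate of the contrast equals $1$ and $-1$ with probability $\alpha$ each. Hence $I(\delta_t,p)=D\psi(\alpha)$ for every $t$.

The simultaneous estimates above, at accuracy $\epsilon/2$, solve both tasks with $\exp\{D\psi(\alpha)+o(D)\}$ respondents. The definition of $\psi$ gives $|\psi(\alpha)-\psi(\alpha')|\le|\log(\alpha/\alpha')|$. Letting $\alpha\uparrow1/L$ after $D\to\infty$ proves the upper bound in part 2.

For part 3, use the standard design and average the answers separately for each first profile. Chernoff bounds and a union bound show that $O_{L,\epsilon}(DL^D)$ respondents suffice.

**Proof of Theorem 3.5: Lower Bounds.** Draw a hidden $t^*\in[L]^{D-1}$ uniformly. Let $h(t)$ count the factors $d\ge2$ on which $t$ agrees with $t^*$. Apply Lemma A.5 with a noninteger threshold
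$$s=(1-1/L)D-D^{2/3}+O(1).$$
Under $V_1$, the profile $(a,t^*)$ has value $1/2+1/(2L)-o(1)$ against $p$, by concentration of $h(u)$.

Fix any pair $(t,u)$. Over the choice of $t^*$, each factor $d\ge2$ on which the two profiles differ contributes independently to $h(t)-h(u)$. Its contribution is $1$ or $-1$ with probability $1/L$ each, and zero otherwise. For $\theta\ge0$,
$$\Pr\{(t,u)\in E\}\le e^{-\theta s}\big[1+\tfrac2L(\cosh\theta-1)\big]^{D-1}.$$
Taking the maximizer in the definition of $\psi(1/L)$ gives, uniformly over pairs,
$$\Pr\{(t,u)\in E\}\le e^{-D\psi(1/L)+o(D)}.\tag{5}$$
For a pair drawn from the standard design, the same calculation gives (5) with $\psi((L-1)/L^2)$.

Run any procedure under $V_0$. Its queries and output are independent of $t^*$. Couple this run to one under $V_1$, so that they agree until a query falls in $E$ or its mirror image. Suppose $D^{-1}\log n$ is below the claimed limit by a fixed positive amount. A union bound then shows that the runs agree with probability $1-o(1)$.

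The two best-response values differ by more than $2\epsilon$ for large $D$, so estimation fails. For the second task, let $\hat t$ be the output under $V_0$. Apply (5) to $(\hat t,u)$ with $u\sim p$, and use Markov's inequality. With probability $1-o(1)$, the value of $\hat t$ under $V_1$ is at most $1/2+o(1)$, so its regret exceeds $\epsilon$. Failure on average over $t^*$ implies failure for some $t^*$. This proves parts 1 and 2.

For part 3, replace $h(t)$ in the utilities of Lemma A.5 by $\mathbf 1\{t_1=a\}h(t)$, which is a two-way function. Take $s=D-3/2$ and $R>D$. The same verification gives (3) with
$$E=\{(t,u):t=(a,t^*),\ u_1=b\}.$$
The profile $(a,t^*)$ has value $1/2+1/(2L)$, and any fixed pair lies in $E$ with probability at most $L^{-(D-1)}$. The coupling argument now gives the exponent $\log L$. ∎

### A.6 Proofs for the Boundary Examples

**Proof of Proposition 4.1.** The value of $I$ follows from Example 1. Suppose the profiles differ in factor 1, and consider the noiseless voters
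$$m_\pm(t)=\pm t_1+\sum_{d\ge2}2^dt_d.$$
They make opposite choices on the target pair. If a displayed pair differs in any other factor, the sums over $d\ge2$ differ by a nonzero multiple of $4$, and the voters agree. They therefore disagree with design probability $2^{-D}$. For $n<2^{D-1}$, the data laws have distance below $1/2$, and the two-point argument of §A.4 applies. ∎

**Proof of Proposition 4.2.** Put $k=\lceil D^{1/3}\rceil$ and $\tau=Ak/D$, where $A$ is a constant with $\tanh(A\epsilon/6)>1-\epsilon$. Let $h(t)$ count the factors at level 1. A logit voter of type $y\in[-1,1]$ has utility $2y\tau h(t)$. With $S=h(t)-h(u)$,
$$V(t,u)=\tfrac12+\tfrac12\,\mathbb E_y\tanh(y\tau S).$$
For the all-ones profile against a uniform opponent, $S\sim\mathrm{Bin}(D,1/2)$. Let $g(y)=\mathbb E\tanh(y\tau S)$ under this law.

We claim that $g$ has uniform distance at least $1-2\epsilon$ from the odd polynomials of degree at most $k$. Let $P$ be such a polynomial within distance $1$ of $g$. Then $|P|\le2$ on $[-1,1]$, and Bernstein's inequality gives
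$$|P'(y)|\le\frac{2k}{\sqrt{1-y^2}}\le3k\qquad(|y|\le1/2).$$
At $y_0=\epsilon/(3k)$ we therefore have $|P(y_0)|\le\epsilon$. Meanwhile $g(y_0)\to\tanh(A\epsilon/6)>1-\epsilon$. This proves the claim for large $D$. By oddness, it also holds on $[0,1]$.

By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1]$ of total variation norm one annihilates these polynomials and integrates $g$ to at least $1-2\epsilon$. Keep its positive part and reflect its negative part onto $[-1,0]$. The result is a probability law for $y$ with the same integrals of odd functions. In this electorate, the all-ones profile wins at least $1-\epsilon$.

All odd moments of $y$ up to order $k$ vanish. The absolute Taylor coefficients of $\tanh$ sum to $\tan1<2$. Hence $|V-1/2|\le2^{-k}$ whenever $|\tau S|\le1/2$. Under the design, Hoeffding's inequality gives
$$\Pr(|\tau S|>1/2)\le2\exp\{-D/(4A^2k^2)\}.$$
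One observation is thus within $\exp\{-\Omega_\epsilon(D^{1/3})\}$ in total variation of an indifferent respondent's. Summing over respondents proves the result. ∎

## Appendix B. Further Related Work

**Off-policy evaluation.** The closest general result is the importance-sampling threshold of Chatterjee and Diaconis (2018), and our truncation step follows theirs. Wang et al. (2017) give minimax bounds without a reward model. Structure can reduce the cost: Swaminathan et al. (2017) use additive expected rewards, and Kalavasis et al. (2024) use low-degree polynomials. Neither assumption holds for the choice probabilities of general additive electorates.

**Heterogeneous choice and conjoint design.** Gautier and Kitamura (2013) estimate the distribution of random coefficients from continuous covariates in fixed dimension. Ge et al. (2026) identify moments of linear voter types from few comparisons. Aiyer and Shao (2026) study how many repeated comparisons are needed to rank by average utility. Abramson et al. (2022) show that conjoint estimands combine the direction and intensity of preferences, and our hard electorates exploit that distinction. Minimal level overlap is a classical principle for estimating logit coefficients (Huber and Zwerina, 1996). Theorem 3.5 gives it a nonparametric justification.

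**Sources of the tools.** The tilt is an information projection (Csiszár, 1975), used for weighting in entropy balancing (Hainmueller, 2012). The integer-weight bound is classical (Muroga et al., 1961). Passing from characters to halfspaces follows Gopalan et al. (2015). Analytic continuation by a logarithmic change of variable and Taylor truncation comes from Barvinok's (2016) interpolation method. The resulting damped series resembles the smoothed estimators of Orlitsky et al. (2016). Proposition 4.2 uses the duality between moment matching and polynomial approximation (Lepski et al., 1999).

**What is new here.** To our knowledge, neither the transfer bound of Proposition A.4 nor the exponents of Theorems 3.2, 3.3 and 3.5 have appeared before. The transfer bound reduces the importance-sampling exponent to the cost of matching means. The hidden-defection construction shows that, under the stated assumptions, no estimator reduces it further.
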